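# MATHEMATICS

Claude

*Autonomous unpublished manuscript*

## ON THE ALLOCATION OF RESOURCES AMONG MEMORYLESS TARGETS WHEN THE RESULTS ARE OBSERVED

**Abstract.** Divisible resources are applied in continuous time to independent targets (jobs) of exponentially distributed size, and every destruction (completion) is observed. We compare this control problem with the relaxation in which shared capacities are enforced only in the mean. Suppose that each mode of acting on a target uses at most $d$ resources. We prove that, with capacities multiplied by a factor $c(d)$, every solution of the relaxation can be realized without increasing the survival probability of any target at any time. Here $c(1)=40$ and $c(d)=O(\ln d/\ln\ln d)$, and this order is best possible for the relaxation. For piecewise constant rates and nondecreasing step costs, this gives a polynomial-time policy of capacity $4c(d)$ that matches the optimal cost at capacity 1, up to any prescribed additive error. A similar comparison of survival probabilities, with an absolute constant, holds for Bakhtin's problem with stocks that may be spent in any order.

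---

This paper concerns the controlled version of the problem of minimizing

$$\Phi=\sum_{j=1}^L\prod_{i=1}^N\alpha_{ij}^{x_{ij}}\qquad(0<\alpha_{ij}\le1)\tag{1}$$

under the constraints

$$\sum_{j=1}^Lx_{ij}\le m_i,\qquad x_{ij}\ge0.\tag{2}$$

If $\alpha_{ij}$ is the probability that target $j$ survives one unit of resource $i$, then $\Phi$ is the expected number of survivors of a blind allocation. If destructions are observed, the allocation can be revised, and we obtain a control problem on the $2^L$ possible sets of survivors. The difference is large. For $N=1$, $\alpha_{1j}=1/e$ and $m_1=2L$, the least value of (1) is $L/e^2$. Treating the targets one after another leaves an exponentially small expected number.

We show that, at the price of a factor in the resources independent of $N$ and $L$, the controlled problem splits into problems for single targets. No loss occurs in any survival probability, however small it is. We allow random arrivals, rates that change with time, and actions that need several resources at once. In the last case the factor depends on how many resources one action needs, and we determine its order.

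Bakhtin [1] solved the blind problem by means of characteristic numbers, after treating $N=1,2$ with Krasnosel'skii and Levin. For the problem with observation see [2] and, for identical resources, [3]. Crutchfield et al. [4] approximate the expected time to destroy all targets within a factor $O(\ln\ln L)$. The relaxation used below is Whittle's [5]. The guarantees known to us for such relaxations have an additive error [6] or retain a constant fraction of a reward [7, 8]. Neither kind controls a small probability of failure.

Comparison under enlarged resources is due to Kalyanasundaram and Pruhs [9]. Im, Kulkarni and Munagala [10] treat general packing constraints with arbitrary sizes and arrivals, for weighted completion and flow time. Their general flow-time bound uses speed $O(\ln L)$. Optimal exponents of delay probabilities at one server were found in [11]. The order $\ln d/\ln\ln d$ is familiar from static rounding [12], and our summation over trees follows an idea of Moser and Tardos [13].

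Throughout, resources are divisible and observation is immediate. We have not tried to minimize the numerical constants.

**1.** We first fix the model. There are resources $i=1,\dots,N$ and targets $j=1,\dots,L$. Target $j$ has its own finite set $K_j$ of **modes**. Mode $k$, run at intensity $v_k\ge0$, occupies the amount $b_{ik}v_k$ of resource $i$, where $b_{ik}\ge0$. It **uses** $i$ if $b_{ik}>0$. Every mode uses at least one and at most $d$ resources.

Target $j$ has a random **type** $\omega_j$ with finitely many values. The type determines a release date and bounded measurable rates $a_k(t)\ge0$, $k\in K_j$, which vanish before that date. The target is **alive** until its **exposure**

$$\int_0^t\sum_{k\in K_j}a_k(s)v_k(s)\,ds$$

reaches a hidden threshold $W_j$, exponentially distributed with mean 1. All types and thresholds are independent.

A **policy** chooses intensities for the released live targets; all other intensities are zero. It knows the distributions, the types of the released targets and the destructions so far. An **informed** policy also knows all types from the start. A policy has **capacity** $c$ if at all times

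$$\sum_kb_{ik}v_k(t)\le c\qquad(i=1,\dots,N).\tag{3}$$

Multiplying the capacity by $c$ is equivalent to multiplying all rates by $c$.

For example, take one mode for each pair $(i,j)$, occupying one unit of resource $i$, with rate $m_i|\ln\alpha_{ij}|$ on $[0,1]$. Then $d=1$, and blind allocations of capacity 1 give (1)–(2). Preemptive scheduling on unrelated machines, with each job on one machine at a time, has $d=2$. So does a crossbar switch. In a network, $d$ is the greatest number of links on a route.

Let $u_k(t)\ge0$, $k\in K_j$, be measurable functions which depend only on $t$ and $\omega_j$ and vanish before the release date. Put

$$D_{ij}(t)=\sum_{k\in K_j}b_{ik}u_k(t),\qquad y_j(t)=\int_0^t\sum_{k\in K_j}a_ku_k\,ds,\qquad p_j(t)=e^{-y_j(t)}.\tag{4}$$

We call $u$ a **plan** if, for all $i,j,t$,

$$D_{ij}(t)\le1,\qquad\sum_{l=1}^L\mathbf E\,[D_{il}(t)\,p_l(t)]\le1.\tag{5}$$

In a plan each target is treated as though it were alone, and a resource may be promised to many targets simultaneously. In the variables $p_j$ and $x_k=u_kp_j$, conditions (4)–(5) are linear.

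**Lemma 1.** *For every informed policy of capacity 1 there is a plan with $p_j(t)=\mathbf P(j\text{ is alive at }t\mid\omega_j)$.*

*Proof.* The intensities are bounded, so this probability is positive. Let $u_k(t)$ be the expectation of $v_k(t)$ given $\omega_j$ and given that $j$ is alive at $t$. Since $W_j$ is exponential, $p_j'=-p_j\sum_{k\in K_j}a_ku_k$ almost everywhere, which gives (4). The conditional and unconditional expectations of (3) give the two inequalities (5). ∎

**2.** Given a plan and a number $c$, consider the following policy. At each time it solves the linear program

$$\sum_ka_kv_k\to\max,\qquad0\le v_k\le4u_k,\qquad\sum_kb_{ik}v_k\le c,\tag{6}$$

over the modes of the live targets. For $d=1$ this means that each resource serves its modes in decreasing order of $a_k/b_{ik}$, each up to four times the planned intensity.

Let $h_i(t)\ge0$ be optimal multipliers of the capacity constraints. As in [1], we call them **characteristic numbers**. Solutions and multipliers are selected by a fixed measurable rule. Put $\pi_k=\sum_ih_ib_{ik}$. By complementary slackness, resource $i$ is fully occupied if $h_i>0$. Moreover $v_k=4u_k$ if $a_k>\pi_k$, and $v_k=0$ if $a_k<\pi_k$. Hence every mode of a live target satisfies

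$$a_kv_k=\pi_kv_k+4u_k(a_k-\pi_k)^+.\tag{7}$$

Let $n$ be the least positive integer such that

$$\Big(\frac{n+1}2\Big)^n\ge2d,\tag{8}$$

and put $c(d)=20n$. Thus $c(1)=40$, $c(2)=60$, and $c(d)=O(\ln d/\ln\ln d)$ as $d\to\infty$.

**Theorem 1.** *In the model of Section 1, for every plan, the policy (6) with $c=c(d)$ satisfies*

$$\mathbf P(j\text{ is alive at }t\mid\omega_j)\le p_j(t)\qquad\text{for all }j\text{ and }t.\tag{9}$$

By Lemma 1, every informed policy of capacity 1 is therefore dominated by a policy (6) of capacity $c(d)$: each destruction time is stochastically no larger. The comparison holds simultaneously for all sums of nondecreasing costs of the individual destruction times. Examples are weighted flow time, sums of powers of the delays, and penalties for missed deadlines.

The dependence on $d$ has the right order.

**Theorem 2.** *Let $q\ge2$ be an integer and $d\ge16q^{q-1}$. There are an instance and a plan for which no informed policy of capacity $q/8$ satisfies (9). Consequently the least capacity sufficient for all plans is $\Theta(\ln d/\ln\ln d)$ as $d\to\infty$.*

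**3.** We prove Theorem 1. The difficulty is that survivals become dependent: targets that have obstructed one another tend to survive together and to obstruct others later. We trace these obstructions backward by a random search.

Fix $j$, its type, and a time $T$. Run the policy with $W_j$ replaced by $\infty$, and let $X$ be the exposure of $j$ at time $T$. This process agrees with the true one as long as $j$ is alive. It therefore suffices to prove

$$\mathbf E\,e^{-X}\le e^{-y_j(T)}.\tag{10}$$

*The search.* Fix a trajectory of the modified process. We build a set of **listed** targets, initially $\{j\}$. At any stage of the search, call resource $i$ **crowded at time** $s$ if

$$\sum_{l\text{ unlisted, alive at }s}D_{il}(s)\ge2n.$$

To **scan** a group $B$ of listed targets up to time $t$, let $s$ run from $0$ to $t$. Each mode $k$ of a member of $B$ emits signals at rate $2a_k(s)u_k(s)$ while it uses a resource crowded at time $s$. Otherwise it is silent. When mode $k$ signals at time $s$, we do the following.

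1. Take the crowded resource $i$ of least index used by $k$.
2. From the unlisted targets alive at $s$, draw $n$ in succession, without replacement, with probabilities proportional to $D_{il}(s)$.
3. List them, put $t_l=s$ and $i_l=i$ for each of them, and scan this new group up to time $s$.
4. Resume the interrupted scan at $s$.

The search consists of scanning $\{j\}$ up to $t_j=T$. It ends, since each signal lists new targets. As $D_{il}\le1$, each draw selects a given target $l$ with probability at most $D_{il}(s)/(n+1)$.

Let $A$ be the final set of listed targets, and put $Y=\sum_{l\in A}y_l(t_l)$. This is the integral of $a_ku_k$ over all scanned pairs $(k,s)$. Let $H$ be the part of this integral coming from pairs at which $k$, when scanned, used a crowded resource.

**Lemma 2.** *For every outcome of the search,*

$$4(Y-H)\le X+\sum_{l\in A\setminus\{j\}}W_l.\tag{11}$$

*Proof.* Fix a time $s<T$ which is not the time of a signal. Let $Q$ be the set of modes which were scanned at time $s$ and then used no crowded resource. They belong to listed targets alive at $s$. Let $K(A)$ be the set of all modes of targets in $A$.

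Suppose that some mode of $Q$ uses resource $i$. Consider the first stage of the search at which time $s$ is scanned while $i$ is not crowded at $s$. Let $B$ be the group then being scanned. Every interrupted scan has already passed time $s$, because a new group is scanned only up to the time of its signal. Thus every group that scans time $s$ afterwards consists of targets which are still unlisted at this stage and are alive at $s$. Their total demand $D_{il}(s)$ is less than $2n$, and that of $B$ is at most $n$. Therefore

$$\sum_{k\in Q}b_{ik}u_k\le3n.$$

The targets outside $A$ are also unlisted at this stage, so they occupy at most $4\cdot2n$ of resource $i$ at time $s$. If $h_i(s)>0$, the targets of $A$ occupy at least $20n-8n=12n$. Hence, for every resource $i$,

$$4h_i\sum_{k\in Q}b_{ik}u_k\le h_i\sum_{k\in K(A)}b_{ik}v_k.$$

Summing over $i$ and using (7), we obtain

$$4\sum_{k\in Q}a_ku_k\le4\sum_{k\in Q}\pi_ku_k+4\sum_{k\in Q}u_k(a_k-\pi_k)^+\le\sum_{k\in K(A)}a_kv_k.$$

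Integrate over $s\in[0,T]$. The left side gives $4(Y-H)$. The right side gives the total exposure of $A$, and the exposure of a target $l\ne j$ is at most $W_l$. ∎

*Summation over trees.* An outcome of the search is recorded by a tree of distinct targets with root $j$. Each vertex $l$ carries a finite increasing sequence of signal times in $(0,t_l)$. Each signal is labelled by a mode $k\in K_l$, a resource used by $k$, and an ordered group of $n$ children.

The total signal rate, integrated over the whole search, is $2H$. By the likelihood formula for a point process, the density of an outcome with respect to Lebesgue measure in the signal times is at most

$$e^{-2H}\prod_{\text{signals }(k,s)}2a_k(s)u_k(s)\prod_{l\in A\setminus\{j\}}\frac{D_{i_ll}(t_l)}{n+1}.$$

The probabilities of all outcomes add up to 1. Bound $e^{-2H}$ by (11), multiply by $e^{-X}$, and use $e^{-X/2}\le1$. This gives

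$$e^{-X}\le e^{-2y_j(T)}\sum_{\text{trees}}\int\prod_{\text{signals }(k,s)}2a_k(s)u_k(s)\,ds\prod_{l\in A\setminus\{j\}}\frac{D_{i_ll}(t_l)\,e^{W_l/2-2y_l(t_l)}}{n+1}.\tag{12}$$

We extend the sum and the integrals to all trees of distinct targets, whether or not the search could produce them. The right side then no longer involves the trajectory.

For a fixed tree and fixed times, the integrand is a product of factors, each depending on the type and threshold of one target. Its expectation therefore factorizes, and $\mathbf Ee^{W_l/2}=2$. Having taken expectations, we drop the requirement that the targets be distinct, giving each vertex an independent copy of its type. This only adds nonnegative terms.

Let $F_r(l,t)$ be the resulting total weight of all trees of depth at most $r$ below a vertex $l$ with $t_l=t$, given the type of $l$. It includes the signals of $l$ and all factors of its descendants. Then $F_0=1$. Summing over the number of signals of $l$ and integrating over their increasing times gives

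$$F_{r+1}(l,t)=\exp\int_0^t\sum_{k\in K_l}2a_k(s)u_k(s)\sum_{i:\,b_{ik}>0}\Big(\frac2{n+1}\sum_{l'}\mathbf E\big[D_{il'}(s)e^{-2y_{l'}(s)}F_r(l',s)\big]\Big)^n ds.$$

Suppose that $F_r(l',s)\le e^{y_{l'}(s)}$ for all $l'$ and $s$. By (5), the sum over $l'$ is at most 1. By (8),

$$F_{r+1}(l,t)\le\exp\Big(2d\Big(\frac2{n+1}\Big)^ny_l(t)\Big)\le e^{y_l(t)}.$$

This bound thus holds for every $r$. Now (12) gives $\mathbf Ee^{-X}\le e^{-2y_j(T)}e^{y_j(T)}$, which is (10). Theorem 1 is proved. ∎

**4.** We prove Theorem 2. The targets are the points of $\{1,\dots,q\}^d$, and the resources are the lines parallel to the axes. Each target has one mode, with $b_{ik}=1$ on the $d$ lines through it. With probability $1/q$ the target is present and has rate 1 on $[0,1]$. Otherwise its rate is zero. Put $u_k=1$ for present targets and $u_k=0$ for the others. This is a plan, and $p_j(1)=1/e$ for a present target. So (9) would require at least $(1-1/e)q^{d-1}$ destructions in expectation.

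Call a line full if all its points are present. The number of full lines through a present target is binomial with mean $\lambda=dq^{1-q}\ge16$. By Chebyshev's inequality it is less than $\lambda/2$ with probability at most $1/4$. Such targets contribute at most $q^{d-1}/4$ expected destructions.

Each remaining present target lies on at least $\lambda/2$ full lines. At capacity $q/8$, their total intensity is therefore at most $(2/\lambda)(q/8)$ times the number of full lines. The expected number of full lines is $\lambda q^{d-2}$, so these targets also contribute at most $q^{d-1}/4$. Since $1/2<1-1/e$, inequality (9) fails. The largest admissible $q$ has order $\ln d/\ln\ln d$. ∎

**5.** We now give a method for finding a plan. Suppose that the data are rational, that the times $0=\theta_0<\dots<\theta_R$ include all release dates, and that the rates are constant between consecutive $\theta_r$. A target alive at $\theta_r$ incurs a charge $\mu_{jr}(\omega_j)\ge0$. This describes arbitrary nondecreasing step costs on the given times.

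**Theorem 3.** *For these data and any $\delta\in(0,1)$, one can construct a policy of capacity $4c(d)$ whose expected total charge exceeds that of any informed policy of capacity 1 by at most $\delta$. The construction takes time polynomial in the input length and $\ln(1/\delta)$. The policy solves polynomially many programs (6).*

*Proof.* Let $J\ge1$ be the least integer with $2^{-J-1}\sum_{j,r}\mathbf E\mu_{jr}\le\delta$. Divide each interval $[\theta_{r-1},\theta_r]$ into $2J$ equal steps, and let $\tau_s$ be the length of step $s$. For each type of each target introduce variables $\rho_{js}$ and $x_{ks}\ge0$, with $\rho_{j0}=1$ and $x_{ks}=0$ before release. Impose

$$\rho_{j,s+1}=\rho_{js}-\tau_s\sum_{k\in K_j}a_kx_{ks}\ge\frac{\rho_{js}}2,\qquad\sum_{k\in K_j}b_{ik}x_{ks}\le2\rho_{js},\qquad\mathbf E\sum_kb_{ik}x_{ks}\le2.\tag{13}$$

Minimize the expected charge computed as if $\rho$ were the survival probability. This is a linear program of polynomial size.

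Take any informed policy of capacity 1. Divide one of the intervals into $J$ equal parts, numbered $0,\dots,J-1$. Let $\bar x_{ks}$ be the average of $\mathbf E(v_k\mid\omega_j)$ over part $s$, and let $\bar p_{js}$ be the conditional survival probability at the start of that part. For other indices put $\bar x_{ks}=0$, and continue $\bar p_{js}$ by its values at the two ends of the interval. On the $2J$ steps of this interval, numbered from zero, set

$$x_{ks}=\sum_{g=0}^J2^{-g}\bar x_{k,s-g},\qquad\rho_{js}=2^{-J-1}+\sum_{g=0}^J2^{-g-1}\bar p_{j,s-g}.$$

The equation and the two capacity inequalities in (13) follow by linearity. The inequality $\rho_{j,s+1}\ge\rho_{js}/2$ follows by shifting $g$ and using $\bar p\le1$. At both ends of the interval $\rho=2^{-J-1}+(1-2^{-J-1})\bar p$. Hence the intervals fit together, and the value of the program exceeds the charge of the policy by at most $\delta$.

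Conversely, from an optimal solution of the program define $u_k=x_{ks}/\rho_{j,s+1}$ on step $s$. During this step the function $p_j$ of (4) is multiplied by

$$\exp(1-\rho_{js}/\rho_{j,s+1})\le\rho_{j,s+1}/\rho_{js}.$$

Thus $p_j\le\rho_{js}\le2\rho_{j,s+1}$ throughout the step, and $p_j\le\rho_{j,s+1}$ at its end. By (13), $u$ is a plan for the coefficients $b_{ik}/4$. Apply Theorem 1. The program (6) changes only at the ends of steps and at destructions. ∎

**6.** So far, capacity not used at once has been lost. We return to (1)–(2) and let the stocks $m_i>0$ be spent on live targets in any order, with observation. There are now no random types. Put $a_{ij}=|\ln\alpha_{ij}|$ and omit pairs with $a_{ij}=0$.

If $x_{ij}$ are the expected expenditures of a policy, then $j$ survives with probability $p_j=1-\sum_ia_{ij}x_{ij}$. The exposure of $j$ to a set $I$ of resources is at most $\min(W_j,\sum_{i\in I}a_{ij}m_i)$. Taking expectations gives

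$$\sum_{i\in I}a_{ij}x_{ij}\le1-\prod_{i\in I}\alpha_{ij}^{m_i}\qquad\text{for all }I\text{ and }j.\tag{14}$$

Constraints of this form occur in stochastic matching [14].

**Theorem 4.** *Let $x$ satisfy (2) and (14), and put $p_j=1-\sum_ia_{ij}x_{ij}$. There are positive numbers $h_1,\dots,h_N$ and a policy with stocks $442m_i$ under which each target $j$ survives with probability at most $p_j$.*

*The policy selects a random set of pairs $(i,j)$ and goes through them in nondecreasing order of $\alpha_{ij}^{1/h_i}$. At each pair it spends resource $i$ on $j$ until $j$ is destroyed or a total of $440m_i$ has been used. It ends with a blind allocation.*

Up to normalization, the ordering quantity has the form of the one that determines the active bases in Theorem 2 of [1].

*Proof.* Put $\gamma_{ij}=110m_ia_{ij}$. Minimize $\sum x_{ij}$ subject to (2), to $\sum_ia_{ij}x_{ij}\ge1-p_j$, and to

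$$\sum_{i\in I}a_{ij}x_{ij}\le1-\exp\Big(-\sum_{i\in I}\gamma_{ij}\Big).\tag{15}$$

The given point is feasible. Let $x^0$ be optimal, and let $h_i-1\ge0$ and $\mu_j\ge0$ be multipliers of the stock and survival constraints. For each $j$, the vector $(a_{ij}x^0_{ij})_i$ minimizes $\sum_i(h_i/a_{ij}-\mu_j)q_i$ over the polymatroid defined by (15). It is therefore a convex combination of minimizing vertices.

By Edmonds's theorem [15], each vertex of a polymatroid is the vector of successive increments of its rank function along a list of distinct elements, with zeros elsewhere. For a list $i_1,i_2,\dots$ this gives

$$q_{i_s}=e^{-(\gamma_{i_1j}+\dots+\gamma_{i_{s-1}j})}\,(1-e^{-\gamma_{i_sj}}).$$

Exchanging two neighbours in the list moves a positive amount from the earlier coordinate to the later one. Hence $h_i/a_{ij}$ is nondecreasing along the list of a minimizing vertex.

Let each target independently draw a list according to its convex combination. Process the selected pairs in nondecreasing order of $h_i/a_{ij}$, breaking ties by target and then by position in the list. This is the order in the theorem.

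Let $z^{ls}$ be the vector with coordinates $\gamma_{il}$ on the first $s$ resources in the list of $l$, and zeros elsewhere. Write $|z|$ for the sum of the coordinates and $\vee$ for the coordinatewise maximum. If $i$ is the $s$-th resource in the list of $l$, put $\lambda_{il}=e^{-|z^{l,s-1}|}/\max(1,\gamma_{il})$. If it is not in the list, put $\lambda_{il}=0$. From (2) and $1-e^{-\gamma}\ge(1-1/e)\min(1,\gamma)$ we obtain

$$\sum_l\mathbf E\lambda_{il}\le\frac1{110(1-1/e)}<\frac1{69}.\tag{16}$$

Let $f_{il}$ be the fraction of $440m_i$ spent on $l$, so that $4\sum_i\gamma_{il}f_{il}\le W_l$. Call $z\ge0$ **saturated** if, whenever $z_i>0$, all of $440m_i$ is spent on targets with $\gamma_{il}\ge z_i$. Let $\chi(z)$ be the indicator of this event. The maximum of two saturated vectors is saturated. Since $h_i>0$, each resource serves its targets in nonincreasing order of $\gamma_{il}$. Thus $z^{ls}$ is saturated if $l$ survives its first $s$ pairs.

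Fix $z\ne0$ and a target $l$ with list $i_1,i_2,\dots$. Put

$$g_s=\min(z_{i_s},\gamma_{i_sl}),\qquad o_{ls}=|z\vee z^{ls}|-|z|=\sum_{r\le s}(\gamma_{i_rl}-g_r).$$

Let $\sigma$ be the first index with $g_1+\dots+g_\sigma\ge1$. Define $w_{l,s-1}=g_s/\max(1,\gamma_{i_sl})$ for $1\le s\le\sigma$, and $w_{l\sigma}=1$. If there is no such index, use the first formula along the whole list. All other $w_{ls}$ are zero. With $U_l=1+W_l/4$, we claim that

$$\sum_sg_sf_{i_sl}\le U_l\sum_sw_{ls}\chi(z^{ls}),\qquad\sum_sw_{ls}e^{-o_{ls}}\le2e\sum_iz_i\lambda_{il}.\tag{17}$$

For the first inequality, use $f_{i_sl}\le U_l\chi(z^{l,s-1})/\max(1,\gamma_{i_sl})$ up to position $\sigma$. The later terms total at most $\chi(z^{l\sigma})W_l/4$.

For the second, up to position $\sigma$ we have $|z^{l,s-1}|<o_{l,s-1}+1$, and so $w_{l,s-1}e^{-o_{l,s-1}}\le e\,g_s\lambda_{i_sl}$. If $\sigma$ exists, the inequality $\max(1,\gamma)\le\max(1,g)e^{\gamma-g}$ for $g\le\gamma$ also gives

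$$\min(1,g_s)\,e^{-o_{l\sigma}}\le w_{l,s-1}e^{-o_{l,s-1}}\qquad(s\le\sigma).$$

The numbers $\min(1,g_s)$, $s\le\sigma$, sum to at least 1. Hence the term with index $\sigma$ is at most the sum of the preceding terms, and (17) follows.

If $z$ is saturated, then $|z|=\sum_l\sum_i\min(z_i,\gamma_{il})f_{il}$. A set $A$ of targets contributes at most $\frac14\sum_{l\in A}W_l$ to this sum. Either this bound is at least $|z|/2$, or the other targets contribute more than $|z|/2$. Thus

$$\chi(z)\le e^{-|z|}\prod_{l\in A}e^{W_l/2}+\frac2{|z|}\sum_{l\notin A}U_l\sum_sw_{ls}\,\chi(z\vee z^{ls}).$$

By downward induction on $A$, it follows that $\chi(z)\le e^{-|z|}G(A,z)\prod_{l\in A}e^{W_l/2}$, where

$$G(A,z)=1+\frac2{|z|}\sum_{l\notin A}U_le^{W_l/2}\sum_sw_{ls}e^{-o_{ls}}\,G(A\cup\{l\},z\vee z^{ls}).$$

For fixed $z$, the variable $G(A,z)$ depends only on the lists and thresholds of targets outside $A$. Also $\mathbf E\,U_le^{W_l/2}=3$. A second downward induction, using (16) and (17), gives $\mathbf EG(A,z)\le2$, because $1+24e/69<2$.

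Take $A=\{j\}$, condition on the list of $j$, and let $z$ be the vector of its whole list. Then $j$ survives its pairs with probability at most $4e^{-|z|}$; for an empty list this is trivial. Since $\mathbf Ee^{-|z|}=1-\sum_ia_{ij}x^0_{ij}\le p_j$, the unconditional probability is at most $\min(1,4p_j)$.

Finally, spend $2x^0_{ij}$ on each surviving target $j$. By lack of memory, the survival probability becomes at most

$$e^{-2(1-p_j)}\min(1,4p_j)\le p_j.$$

For $p_j\le1/4$ the last inequality follows from $4e^{-3/2}<1$. On $[1/4,1]$ it follows from the concavity of $\ln p+2(1-p)$, which is nonnegative at both ends. ∎

We close by noting two limits of these results. First, Theorem 1 has no analogue for arbitrary threshold distributions. Let $q$ targets with threshold exactly 1 and rate 1 share one resource, each being present with probability $1/q$. Treated in isolation at intensity 1, they have mean load 1, and all present targets are destroyed by time 1. No policy of capacity below $q$ achieves this with certainty. Second, Theorem 2 concerns the relaxation (5). It does not exclude an algorithm, based on a different relaxation, that improves the factor in Theorem 3.
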